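# How Much Compromise? Exact Rates for Deterministic Fast-Slow Convex Optimization in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

DUO lets an optimizer step on a compressed gradient immediately and redoes the step when the exact gradient arrives one round later. Its analysis shows that the order of convergence is preserved. Orders cannot distinguish one fast channel from another, however, because simply waiting for each exact gradient costs only a factor of two.

We determine the exact cost for deterministic methods on noiseless convex problems, with the dimension tending to infinity first. With $b$ fast bits per coordinate, the optimal number of rounds grows asymptotically by the factor $1+2^{-b}$ for Lipschitz objectives and by $\sqrt{(1+2^{-b})/(1-2^{-b-1})}$ for smooth ones. For smooth strongly convex objectives we find the optimal contraction factor for every $b$ and every condition number.

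For the Lipschitz and smooth classes we also find the exact cost when the fast message is an arbitrary $\delta$-approximate compression of the gradient, as in DUO's analysis. In that model a guarantee $\delta\le 1/2$ is asymptotically worth **nothing**. Every lower bound is matched by an explicit method with rollback.

## 1 Introduction

In distributed training, computation stops while gradients are exchanged. Quantization shortens this pause but disturbs the update [2], and error feedback repairs the disturbance gradually [3, 4]. Jia et al. [1] observed that the network is idle for most of an iteration. Their framework, DUO, uses that time to deliver the exact gradient one round late, and then rolls back the compressed step. They prove an $O(1/\sqrt T)$ rate for smooth stochastic problems and report almost unchanged validation loss with four, one or zero fast bits.

Existing theory does not say what those bits buy. Lower bounds for delayed gradients [5, 6] and for compressed gradients [7, 8] leave constant factors open, and here the entire effect lies within a factor of two. The relative-error lower bound of [9] allows no later correction. Tight rates are known for particular error-feedback methods [10].

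The closest exact result on quantization is due to Lin, Kostina and Hassibi [11]. They find the best contraction factor within a class of quantized gradient descent methods. Their model has no slow channel, and their worker may move the query point using information that it has not transmitted. Exact minimax constants over all deterministic methods are known when gradients are exact and immediate [12–16].

*What is the best rate that any method can attain with a fast, coarse gradient and a slow, exact one?* We answer this for deterministic methods on noiseless convex problems in high dimension.

- For Lipschitz and for smooth convex objectives, we prove upper and lower bounds with equal leading constants. They cover both $b$-bit messages and black-box $\delta$-approximate compressors.
- For smooth strongly convex objectives and $b$-bit messages, the optimal contraction factor is given by the root of an explicit quadratic. No finite $b$ recovers the uncompressed factor.
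- We find the exact step-size threshold of DUO's own update, with uncompressed weights, on smooth convex functions. A one-line change enlarges it for every $\delta<1$.

## 2 Background and Motivation

### 2.1 Fast-Slow Reduction

With uncompressed weights, the recursion analyzed in [1, Algorithm 2] is
$$x_{t+1}=z_t-\eta\,\mathcal C(g_t),\qquad z_{t+1}=z_t-\eta g_t,\qquad x_0=z_0=0. \tag{1}$$
Here $g_t$ is the gradient at $x_t$. The first update is provisional, and the second is carried out once $g_t$ has arrived.

We keep this timing and allow any update rule. A *fast-slow method* starts at $x_0=0$ and runs rounds $t=0,\dots,N-1$. Round $t$ produces the answer $(f(x_t),g_t)$ and a fast message $M_t$. The point $x_{t+1}$ is an arbitrary deterministic function of
$$M_0,\dots,M_t\quad\text{and}\quad (f(x_s),g_s)_{s\le t-1}.$$
The output is $x_N$. There is no restriction on span, memory or computation.

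Like (1), this model has a single stream of averaged gradients. It does not cover protocols in which workers use untransmitted local gradients to choose query points.

### 2.2 Two Fast Channels

**Compressor channel $\mathsf C_\delta$**, $0\le\delta\le1$. The message is $\mathcal C(g_t)$, where $\mathcal C$ is an unknown fixed map with $\|\mathcal C(v)-v\|^2\le(1-\delta)\|v\|^2$. This is the assumption of [1], extended to $\delta=0$.

**Bit channel $\mathsf B_b$**, $b\ge0$. The method designs its own encoder. The message is any function of the answers up to round $t$, with values in an alphabet of size at most $2^{bd}$, where $d$ is the dimension.

To each channel we assign a *hidden correlation* $r\in[0,1/2]$:
$$r(\mathsf C_\delta)=\begin{cases}\sqrt{\delta(1-\delta)},&\delta\ge1/2,\\ 1/2,&\delta\le1/2,\end{cases}\qquad\qquad r(\mathsf B_b)=2^{-b-1}. \tag{2}$$

### 2.3 Minimax Risk

Every objective has a minimizer with $\|x^*\|\le R$. Table 1 lists the three classes.

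Table 1: Function classes and error measures.

| Risk | Objective | Error |
|---|---|---|
| $E_N^{\rm lip}$ | convex, $G$-Lipschitz, any subgradient selection | $f(x_N)-f^*$ |
| $E_N^{\rm sm}$ | convex, $L$-smooth | $f(x_N)-f^*$ |
| $E_N^{\rm sc}$ | $\mu$-strongly convex, $L$-smooth, $0<\mu<L$ | $\lVert x_N-x^*\rVert^2$ |

The risk is the infimum over methods of the worst-case error. On $\mathsf C_\delta$ the worst case also ranges over $\mathcal C$. Lower bounds on $E_N$ refer to $\liminf_{d\to\infty}$ and upper bounds to $\limsup_{d\to\infty}$, with $N$ fixed.

### 2.4 Motivation

Suppose the provisional step uses an estimate $\hat g_t$ of $g_t$. Rollback removes every trace of the estimation error except its effect on the next query. The usual analysis therefore acquires one extra term,
$$\sum_t\langle g_t,\;g_{t-1}-\hat g_{t-1}\rangle .$$
For DUO's choice $\hat g_t=\mathcal C(g_t)$, Cauchy–Schwarz bounds this by $\sqrt{1-\delta}\sum_t\|g_t\|^2$. We reduce the coefficient to $r$, and then show that no method improves on the resulting rates.

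## 3 Optimal Fast-Slow Methods

### 3.1 Estimating the Fresh Gradient

Fix weights $\omega_t>0$, and put $e_t=\omega_t(g_t-\hat g_t)$ and $e_{-1}=0$. The slow channel reveals $e_{t-1}$ in time for it to be used in $\hat g_t$.

On $\mathsf C_\delta$, let $s=\sqrt{(1-\delta)/\delta}$ if $\delta\ge1/2$ and $s=1$ otherwise. Set
$$\omega_t\hat g_t=(1-s^2)\,\omega_t\,\mathcal C(g_t)+s\,e_{t-1}. \tag{3}$$

On $\mathsf B_b$, let $\varepsilon=2^{-b}$. We describe the methods with an *ideal quantizer*, meaning a map with $\|Q(u)-u\|\le\varepsilon\|u\|$. Appendix A.3 replaces it by a finite code. The message is the value of $Q$ in
$$\omega_t\hat g_t=Q\big(\omega_tg_t-e_{t-1}/\varepsilon\big)+e_{t-1}/\varepsilon. \tag{4}$$

These rules are related to error feedback [3] and to the use of hints for missing gradients [17]. Ordinary error feedback adds the old error before quantizing. Rule (4) subtracts it and amplifies it.

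### 3.2 Convex Objectives

**Algorithm 1.** Start from $x_0=z_0=0$, form $\hat g_t$ by (3) or (4), and commit $z_{t+1}=z_t-\eta_tg_t$ when $g_t$ arrives.

- *Lipschitz case.* Use $\omega_t=1$, $\eta_t=\eta=R/(G\sqrt{(1+2r)N})$ and $x_{t+1}=z_t-\eta\hat g_t$. Output the average of $x_0,\dots,x_{N-1}$.
- *Smooth case.* Use $\omega_t=t+1$ and $\eta_t=h(t+1)/L$, where $h=(1-r)/(1+2r)$. Query
$$x_{t+1}=\tfrac{t+1}{t+3}\big(x_t-\hat g_t/L\big)+\tfrac2{t+3}\big(z_t-\eta_t\hat g_t\big),$$
and output $x_{N-2}-g_{N-2}/L$.

The smooth case adapts the optimized gradient method [13].

### 3.3 Strongly Convex Objectives

Let $q=\mu/L$, and let $m$ be the positive root of
$$(1-\varepsilon)\big[(m+q)^2-4q\big]+2\varepsilon\,\big[m^2-q\big]=0. \tag{5}$$
The left side increases for $m>0$. It is nonpositive at $\sqrt q$ and positive at $2\sqrt q-q$. Hence $\sqrt q\le m<2\sqrt q-q<1$, and $m$ is continuous in $\varepsilon$. Put
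$$\lambda=1-m,\qquad\theta=\tfrac{m+q}2,\qquad D=q-\theta^2>0.$$

**Algorithm 2** (channel $\mathsf B_b$). Write $y_t=x_t-g_t/L$. In round $0$, send $Q(y_0)$ and set $z_1=0$ and $x_1=\lambda Q(y_0)/(1-q)$. In round $t\ge1$:

1. Define $v_t=g_t/\mu+z_t-x_t$ and $\chi_t=(1-q)x_t-\lambda y_{t-1}-(m-q)z_t$.
2. Send $Q(n_t)$, where $n_t=v_t-\frac{1-\theta}{2D}\chi_t$. Decode $\hat v_t=Q(n_t)+\frac{1-\theta}{2D}\chi_t$.
3. The exact updates are $y_t=(1-q)x_t+qz_t-qv_t$ and $z_{t+1}=z_t-\theta v_t+\chi_t/2$. Compute provisional versions $\hat y_t,\hat z_{t+1}$ with $\hat v_t$ in place of $v_t$.
4. Query $x_{t+1}=\big(\lambda\hat y_t+(m-q)\hat z_{t+1}\big)/(1-q)$.

Output $z_{N-1}$.

The vectors $z_t$ and $\chi_t$ need exact gradients only up to round $t-1$, so this is a fast-slow method. Its analysis extends the potential function of the triple momentum method [15, 16].

## 4 Theoretical Analysis

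We first bound the extra term of Section 2.4 and then state the exact rates. The proofs are collected in Appendix A.

### 4.1 Controlling the Rollback Error

**Theorem 4.1** (Hidden correlation). *For every sequence $g_0,g_1,\dots$, rule (3), and rule (4) with an ideal quantizer, satisfy*
$$\sum_{t=0}^n\langle\omega_tg_t,e_{t-1}\rangle\le r\sum_{t=0}^n\|\omega_tg_t\|^2\qquad\text{for all }n.$$

The lower bounds rest on a converse. An adversary can keep each new gradient direction orthogonal to all queries so far, while giving it correlation arbitrarily close to $r$ with the preceding direction. It does so by reusing the part of the preceding gradient that the fast message failed to convey.

### 4.2 Exact Rates

**Theorem 4.2** (Convex objectives). *For deterministic fast-slow methods on either channel, with $N\ge2$ and $d\to\infty$,*
$$GR\sqrt{\frac{1+2r}{N+4}}\;\le\;E_N^{\rm lip}\;\le\;GR\sqrt{\frac{1+2r}{N}},$$
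$$\Big(1-\frac8{\sqrt N}\Big)\frac{1+2r}{1-r}\cdot\frac{LR^2}{N^2}\;\le\;E_N^{\rm sm}\;\le\;\frac{1+2r}{1-r}\cdot\frac{LR^2}{N(N-1)}.$$

At $r=0$ these are the classical leading constants [18, 12, 13]. Every $\delta\le1/2$ gives $r=1/2$, the same value as having no fast channel. The compressor that forces this merely deletes one coordinate in a rotated basis. The lower bounds apply to DUO with any deterministic optimizer in place of SGD.

**Theorem 4.3** (Strongly convex objectives). *For deterministic fast-slow methods on $\mathsf B_b$, with $N\ge2$, $d\to\infty$, and $m$ given by (5) at $\varepsilon=2^{-b}$,*
$$(1-m)^NR^2\;\le\;E_N^{\rm sc}\;\le\;\frac{2L}{\mu}\,(1-m)^{N-2}R^2 .$$

Equation (5) is a weighted sum of two simpler equations. Its first bracket vanishes at $1-m=(1-\sqrt q)^2$, the optimal factor with immediate exact gradients [14]. Its second vanishes at $1-m=1-\sqrt q$, the factor obtained by waiting. For every finite $b$ we have $1-m>(1-\sqrt q)^2$. In the model of [11], by contrast, a finite bit rate already removes all loss.

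### 4.3 The Step Size of DUO

Call $\eta>0$ *safe* if $g_t\to0$ for every $L$-smooth convex function with a minimizer and every compressor allowed by $\mathsf C_\delta$.

**Proposition 4.4.** *For recursion (1), $\eta$ is safe if and only if $\eta L<2/(1+2\sqrt{1-\delta})$. If $\mathcal C(g_t)$ is replaced by the estimate (3) with $\omega_t=1$, then every $\eta$ with $\eta L<2/(1+2r)$ is safe.*

For $\delta<3/4$, DUO's threshold is below $1/L$. Rule (3) with $s=1$ is safe for all $\eta<1/L$ and does not read the fast message at all.

## 5 Numerical Values

Table 2 evaluates Theorem 4.2; we ran no training experiments. Each entry is the limiting ratio of the rounds needed on the channel to the rounds needed with immediate exact gradients, as the target error tends to zero. The two channels are compared at equal distortion, $1-\delta=4^{-b}$.

Table 2: Optimal slowdown in rounds.

| $b$ | Lipschitz, $\mathsf B_b$ | Lipschitz, $\mathsf C_\delta$ | Smooth, $\mathsf B_b$ | Smooth, $\mathsf C_\delta$ |
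|---|---|---|---|---|
| 0 | 2 | 2 | 2 | 2 |
| 1 | 1.500 | 1.866 | $\sqrt2$ | 1.814 |
| 2 | 1.250 | 1.484 | 1.195 | 1.399 |
| 4 | 1.063 | 1.125 | 1.047 | 1.095 |

Any $\delta$-approximate compressor with $\delta<1$ can serve as $Q$ in (4), with $\varepsilon=\sqrt{1-\delta}$. At high precision, changing the compressor's input in this way halves the optimal overhead.

## 6 Conclusion

We have determined the exact cost of DUO's communication pattern for deterministic, noiseless, high-dimensional convex optimization. The cost is positive at every finite precision, and rollback attains it once the fresh gradient is estimated correctly. This is consistent with the order-of-convergence theorem in [1]. We do not settle the constants for randomized methods, for noisy or nonconvex smooth objectives, or for strongly convex objectives on $\mathsf C_\delta$.

## References

[1] J. Jia, C. Xie, F. Ye, H. Feng, H. Lu, D. Wang, H. Lin, Z. Zhang, X. Liu. DUO: No compromise to accuracy degradation. NeurIPS, 2025.

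[2] J. Jia et al. SDP4Bit: Toward 4-bit communication quantization in sharded data parallelism for LLM training. NeurIPS, 2024.

[3] S. P. Karimireddy, Q. Rebjock, S. U. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.

[4] S. U. Stich, S. P. Karimireddy. The error-feedback framework. arXiv:1909.05350.

[5] Y. Arjevani, O. Shamir, N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. arXiv:1806.10188.

[6] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, W. U. Bajwa. DREAM: Delay-resistant acceleration with momentum. arXiv:2610.37444.

[7] Y. He, X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612.

[8] P. Mayekar, H. Tyagi. Limits on gradient compression for stochastic optimization. arXiv:2001.09032.

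[9] A. Vasin, A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643.

[10] D. Berg Thomsen, A. Taylor, A. Dieuleveut. Tight analyses of first-order methods with error feedback, arXiv:2506.05271; A tight theory of error feedback algorithms in distributed optimization, arXiv:2605.31594.

[11] C.-Y. Lin, V. Kostina, B. Hassibi. Differentially quantized gradient methods. arXiv:2002.02508.

[12] Y. Drori. The exact information-based complexity of smooth convex minimization. J. Complexity, 2017.

[13] D. Kim, J. A. Fessler. Optimized first-order methods for smooth convex minimization. Math. Programming, 2016.

[14] Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. arXiv:2101.09740.

[15] B. Van Scoy, R. A. Freeman, K. M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. IEEE Control Systems Letters, 2018.

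[16] A. Taylor, Y. Drori. An optimal gradient method for smooth strongly convex minimization. arXiv:2101.09741.

[17] G. Flaspohler et al. Online learning with optimism and delay. ICML, 2021.

[18] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[19] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[20] C. A. Rogers. Covering a sphere with spheres. Mathematika, 1963.

## A Proofs

### A.1 Proof of Theorem 4.1

Write $u_t=\omega_tg_t$. If $\delta=1$, rule (3) gives $e_t=0$ and there is nothing to prove. Otherwise $s>0$, and
$$e_t=s^2\,(u_t-e_{t-1}/s)+(1-s^2)\,\omega_t\big(g_t-\mathcal C(g_t)\big).$$
Convexity of the squared norm gives
$$\|e_t\|^2\le\|su_t-e_{t-1}\|^2+(1-s^2)(1-\delta)\|u_t\|^2 .$$
We have $s^2+(1-s^2)(1-\delta)=2sr$. This is clear when $s=1$. When $s<1$, it follows from $1-\delta=s^2/(1+s^2)$ and $r=s/(1+s^2)$. Therefore
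$$2s\langle u_t,e_{t-1}\rangle\le2sr\|u_t\|^2+\|e_{t-1}\|^2-\|e_t\|^2. \tag{6}$$

Under rule (4), $\|e_t\|\le\|\varepsilon u_t-e_{t-1}\|$. Squaring gives (6) with $s=\varepsilon$ and $r=\varepsilon/2$. In both cases, sum (6) and use $e_{-1}=0$. ∎

### A.2 Upper Bounds

Let $\psi$ be convex and $\ell$-smooth, with minimizer $x^*$. By [19, Theorem 2.1.5],
$$\psi(x')\ge\psi(x)+\langle\nabla\psi(x),x'-x\rangle+\tfrac1{2\ell}\|\nabla\psi(x')-\nabla\psi(x)\|^2 .$$
Put $\Phi(x)=\psi(x)-\psi(x^*)-\frac1{2\ell}\|\nabla\psi(x)\|^2$ and $T(x)=x-\nabla\psi(x)/\ell$. The inequality becomes
$$\Phi(x)-\Phi(x')\le\langle\nabla\psi(x),\,T(x)-T(x')\rangle. \tag{7}$$
Taking $x=x^*$ shows that $\Phi\ge0$.

**Lipschitz objectives.** We have $x_t=z_t+\eta e_{t-1}$ and
$$2\eta\langle g_t,z_t-x^*\rangle=\|z_t-x^*\|^2-\|z_{t+1}-x^*\|^2+\eta^2\|g_t\|^2.$$
Theorem 4.1 gives
$$\sum_{t<N}\langle g_t,x_t-x^*\rangle\le\frac{R^2}{2\eta}+\frac{\eta(1+2r)}2\sum_{t<N}\|g_t\|^2. \tag{8}$$
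With the stated $\eta$, the right side is at most $GR\sqrt{(1+2r)N}$. Convexity bounds the error of the average by the left side divided by $N$.

**Smooth objectives.** Rescale $f$ so that $L=1$, and take $\psi=f$. Put $y_t=x_t-g_t$, $u_t=(t+1)g_t$ and
$$A_t=\sum_{i\le t}\eta_i=\tfrac h2(t+1)(t+2),\qquad A_{-1}=0.$$
Since $A_{t-1}+\eta_t\eta_{t-1}=(h/2+h^2)\,t(t+1)$, the query rule reads
$$A_tx_t-A_{t-1}y_{t-1}-\eta_tz_t=(h/2+h^2)(t+1)\,e_{t-1}.$$
Let $V_t=A_t\Phi(x_t)+\frac12\|z_{t+1}-x^*\|^2$, so that $V_{-1}\le R^2/2$. Apply (7) to $(x_t,x_{t-1})$ with weight $A_{t-1}$ and to $(x_t,x^*)$ with weight $\eta_t$. This gives
$$\begin{aligned}V_t-V_{t-1}&\le\langle g_t,\,A_tx_t-A_{t-1}y_{t-1}-\eta_tz_t\rangle-\big(A_t-\eta_t^2/2\big)\|g_t\|^2\\&\le\tfrac h2\Big[(1+2h)\langle u_t,e_{t-1}\rangle-(1-h)\|u_t\|^2\Big].\end{aligned}$$
Our $h$ satisfies $(1+2h)r=1-h$. By Theorem 4.1, $V_n\le R^2/2$ for all $n$. The descent lemma then gives
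$$f(y_{N-2})-f^*\le\Phi(x_{N-2})\le\frac{R^2}{hN(N-1)}.$$

**Strongly convex objectives.** Take $\ell=L-\mu$ and $\psi=f-\frac\mu2\|\cdot-x^*\|^2$. Put $\Phi_t=\frac\ell{L\mu}\Phi(x_t)$ and $Z_t=z_t-x^*$. The definitions give
$$\nabla\psi(x_t)=\mu(v_t-Z_t),\qquad T(x_t)-x^*=\tfrac L\ell(y_t-x^*),$$
$$y_t-\lambda y_{t-1}-mx^*=\chi_t-qv_t+mZ_t .$$
For $t\ge1$, apply (7) to $(x_t,x_{t-1})$ with weight $\lambda$ and to $(x_t,x^*)$ with weight $m$:
$$\Phi_t-\lambda\Phi_{t-1}\le\langle v_t-Z_t,\;\chi_t-qv_t+mZ_t\rangle .$$
The update of $z_t$ gives
$$\|Z_{t+1}\|^2-\lambda\|Z_t\|^2=m\|Z_t\|^2+\langle Z_t,\chi_t-2\theta v_t\rangle+\|\chi_t/2-\theta v_t\|^2 .$$
Add these two relations. All terms containing $Z_t$ on the right cancel, because $2\theta=m+q$. Since $(1-\theta)^2+D=\lambda$, what remains is
$$-D\|v_t\|^2+(1-\theta)\langle v_t,\chi_t\rangle+\tfrac14\|\chi_t\|^2=-D\|n_t\|^2+\tfrac\lambda{4D}\|\chi_t\|^2 .$$

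Steps 3 and 4 give $\chi_{t+1}=K\,(n_t-Q(n_t))$, where
$$K=\lambda q+(m-q)\theta=2D+m^2-q .$$
Equation (5) says exactly that $\varepsilon K=2D$. Hence $\|\chi_{t+1}\|^2/(4D)\le D\|n_t\|^2$, and
$$U_t:=\Phi_t+\|Z_{t+1}\|^2+\frac{\|\chi_{t+1}\|^2}{4D}\quad\text{satisfies}\quad U_t\le\lambda U_{t-1}.$$

For the initial value, $\Phi_0\le R^2/(2q)$ and $\|Z_1\|\le R$. Also $\|\chi_1\|\le\lambda\varepsilon\|y_0\|\le\lambda\varepsilon R$ and $4D=2\varepsilon K\ge2\varepsilon\lambda q$. Thus $U_0\le(1+1/q)R^2\le2R^2/q$. The bound follows from $\|Z_{N-1}\|^2\le U_{N-2}$.

### A.3 Finitely Many Bits

For $b=0$, the map $Q=0$ is ideal and needs no message. Let $b>0$, fix $2^{-b}<\varepsilon_1<\varepsilon<1$, and tune the algorithms for this $\varepsilon$. We take $Q$ to be nearest-point rounding to a finite set that contains $0$, so $\|Q(u)\|\le2\|u\|$.

Every vector in the algorithms is a fixed linear combination of gradients and quantizer outputs. Moreover, $\|g_t\|\le G$ or $\|g_t\|\le L(\|x_t\|+R)$. By induction, all quantizer inputs in $N$ rounds have norm at most some $B$ that does not depend on $d$, on $f$, or on the finite set.

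By Rogers [20, Theorem 3], the unit ball of $\mathbb R^d$ is covered by $\varepsilon_1^{-d}e^{o(d)}$ balls of radius $\varepsilon_1$. Fix $\tau>0$. Let the finite set consist of $0$ and the centers of this covering scaled by $B(\varepsilon_1/\varepsilon)^j$ for $j=0,\dots,J$. Choose $J$ so that the last scale is at most $\tau$. For large $d$ this set has at most $2^{bd}$ points.

If $\tau<\|u\|\le B$, the smallest scale that is at least $\|u\|$ gives error at most $\varepsilon\|u\|$. If $\|u\|\le\tau$, the point $0$ gives error at most $\tau$. So every input satisfies
$$\|Q(u)-u\|^2\le\varepsilon^2\|u\|^2+\tau^2 .$$
This adds $O(\tau^2)$ to (6), to $U_0$ and to each inequality $U_t\le\lambda U_{t-1}$, with constants independent of $d$. Let $d\to\infty$, then $\tau\to0$, then $\varepsilon\downarrow2^{-b}$. The upper bounds in Theorems 4.2 and 4.3 follow. ∎

### A.4 Hard Functions

We use smoothed maxima, as in [12, 14]. Given vectors $p_0,\dots,p_n$, reals $c_0,\dots,c_n$ and $\ell\in(0,\infty]$, define
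$$H_t(x)=\max_\alpha\Big\{\sum_{i\le t}\alpha_i\big(c_i+\langle p_i,x\rangle\big)-\frac1{2\ell}\Big\|\sum_{i\le t}\alpha_ip_i\Big\|^2\Big\},$$
where $\alpha$ ranges over probability vectors on $\{0,\dots,t\}$.

For finite $\ell$, this is a Moreau envelope of $\max_{i\le t}(c_i+\langle p_i,x\rangle)$. It is convex and $\ell$-smooth, and its gradient is $\sum\alpha_ip_i$ for any maximizer $\alpha$. For $\ell=\infty$ it is the maximum itself, and the oracle returns the $p_i$ with the least maximizing index.

**Lemma A.1.** *Suppose that*
$$c_j-c_{j+1}\ge\langle p_i,\,p_j-p_{j+1}\rangle/\ell\qquad\text{for all }i\le j<n. \tag{9}$$
*If $x\perp p_j-p_{j+1}$ for all $t\le j<n$, then $H_n$ and $H_t$ give the same answer at $x$.*

*Proof.* Let $\alpha$ attain $H_t(x)$, extend it by zeros, and put $p=\sum\alpha_ip_i$. The concave objective defining $H_n(x)$ has partial derivatives $\partial_j=c_j+\langle p_j,x-p/\ell\rangle$ at $\alpha$. For $j\ge t$, (9) gives
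$$\partial_j-\partial_{j+1}=c_j-c_{j+1}-\langle p,p_j-p_{j+1}\rangle/\ell\ge0 .$$
So no derivative with $j>t$ exceeds $\partial_t$. The support of $\alpha$ therefore still maximizes $\partial_j$, and $\alpha$ is optimal for $H_n$. When $\ell=\infty$, the same inequalities show that the least maximizing index is unchanged. ∎

### A.5 Two Adversaries

Both adversaries are resisting oracles in the sense of [18]. They answer round $t$ with $f_t=\frac\mu2\|\cdot\|^2+H_t$, where $\mu=0$ in the convex cases. Suppose that (9) holds and that, at the end, $x_t\perp p_j-p_{j+1}$ for all $j\ge t$. Then Lemma A.1 and induction on $t$ show that this is the method's actual run on the single function $f=f_n$.

**Lemma A.2** (Bit channel). *Fix $0<\varepsilon<2^{-b}$. For orthonormal vectors $\xi_0,\dots,\xi_N,\zeta_{-1},\dots,\zeta_N$, write $\nu_t=\sqrt{1-\varepsilon^2}\,\xi_t+\varepsilon\zeta_t$. For each $t<N$, prescribe $c_t$, and prescribe $p_t$ as a linear combination of $\nu_t$ and the $\xi_j,\zeta_j$ with $j<t$. For all large $d$ and every method on $\mathsf B_b$, the orthonormal vectors can be chosen so that the run described above satisfies*
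$$x_t\perp\xi_j\ \ (j\ge t),\qquad x_t\perp\zeta_j\ \ (j\ge t-1),\qquad 0\le t\le N. \tag{10}$$

*Proof.* Choose any unit vector $\zeta_{-1}$. Before round $t$, let $W$ be the orthogonal complement of $x_0,\dots,x_t$ and of the vectors already chosen. Then $k=\dim W\ge d-3N$. Everything that determines $x_{t+1}$ is already fixed, except $M_t$. So there are at most $2^{bd}$ candidates for $x_{t+1}$.

Let $\nu$ be uniform on the unit sphere of $W$. Its projection onto a $(k-2)$-dimensional subspace of $W$ is uniform in the unit ball of that subspace. For a fixed candidate $x$, the space $W\cap x^\perp$ contains such a subspace. Hence the projection of $\nu$ onto $W\cap x^\perp$ has norm below $\varepsilon$ with probability at most $\varepsilon^{k-2}$.

For large $d$ we have $2^{bd}\varepsilon^{d-3N-2}<1$. So some unit vector $\nu_t\in W$ has projection of norm at least $\varepsilon$ for every candidate. Choose it. This fixes $p_t$, the answer, the message and $x_{t+1}$.

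The space $W\cap x_{t+1}^\perp$ has dimension at least two, so it contains a unit vector $\zeta_t$ with $\langle\zeta_t,\nu_t\rangle=\varepsilon$. Set $\xi_t=(\nu_t-\varepsilon\zeta_t)/\sqrt{1-\varepsilon^2}$. This is a unit vector in $W$ orthogonal to $\zeta_t$. After the last round, choose $\xi_N$ and $\zeta_N$ orthonormal and orthogonal to everything else. ∎

**Lemma A.3** (Compressor channel). *Prescribe reals $c_t$ and positive reals $a_t$, and let $\mu=0$. For all large $d$ and every method on $\mathsf C_\delta$, there are unit vectors $\gamma_0,\dots,\gamma_N$ and an admissible compressor such that the run with $p_t=a_t\gamma_t$ satisfies*
$$\langle\gamma_i,\gamma_{i+1}\rangle=r,\qquad\langle\gamma_i,\gamma_j\rangle=0\ \ (|i-j|\ge2),\qquad x_t\perp\gamma_j\ \ (j\ge t). \tag{11}$$

*Proof.* Let $\sigma=\min\{\sqrt{1-\delta},1/\sqrt2\}$ and $\gamma_t=\sqrt{1-\sigma^2}\,\zeta_{t-1}+\sigma\zeta_t$, for orthonormal $\zeta_{-1},\dots,\zeta_N$ to be chosen. The $\gamma_t$ are linearly independent and have the required inner products.

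For $g=\sum_{i\le k}\alpha_i\gamma_i$ with all $\alpha_i\ge0$ and $\alpha_k>0$, define $\mathcal C(g)=g-\alpha_k\sigma\zeta_k$. Let $\mathcal C$ be the identity elsewhere. Since $\alpha_k\le\langle g,\gamma_k\rangle\le\|g\|$, this compressor is admissible.

Before round $t$, the vectors $\zeta_{-1},\dots,\zeta_{t-1}$ are fixed and $\zeta_{t-1}\perp x_t$. We will choose $\zeta_t\perp x_t$. The coefficients of $g_t$ in $\gamma_0,\dots,\gamma_t$ are nonnegative. They depend only on the Gram matrix and on the numbers $\langle\gamma_i,x_t\rangle$, so they do not depend on that choice.

The message $\mathcal C(g_t)$ lies in the span of $\zeta_{-1},\dots,\zeta_{t-1}$. It is therefore already determined, and so is $x_{t+1}$. Now choose $\zeta_t$ orthogonal to $x_0,\dots,x_{t+1}$ and to the earlier $\zeta_j$. At the end, choose $\zeta_N$ orthogonal to everything else. ∎

### A.6 Lower Bounds in Theorem 4.2

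On $\mathsf B_b$, apply Lemma A.2 with $p_t=a_t\gamma_t$ and $\gamma_t=(\zeta_{t-1}+\nu_t)/\sqrt2$. This gives (11) with $r=\varepsilon/2$, and we let $\varepsilon\uparrow2^{-b}$ at the end. So (11) is available on both channels.

Put $\beta=R\sqrt{(1+2r)/(N+4)}$. Take $p_i=a_i\gamma_i$ and $c_i=\beta a_i$ for $i\le N$. Take $p_{N+1}=0$, $c_{N+1}=0$ and $f=H_{N+1}$. The last piece shows that $f\ge0$.

Let $w_0=w_N=3/2$ and $w_i=1$ otherwise, and set
$$x^*=-\frac\beta{1+2r}\sum_{i\le N}w_i\gamma_i .$$
Then $\langle\gamma_i,x^*\rangle\le-\beta$ for every $i$, so $f(x^*)=0$. The Gram matrix has norm at most $1+2r$, and $\|w\|^2\le N+4$. Hence $\|x^*\|\le R$.

Since $x_N\perp\gamma_N$, piece $N$ gives
$$f(x_N)-f^*\ge\beta a_N-a_N^2/(2\ell). \tag{12}$$
It remains to choose the $a_i$ so that (9) holds.

**Lipschitz objectives.** Take $\ell=\infty$ and $a_i=G$. Then (9) is immediate, and (12) equals $G\beta$.

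**Smooth objectives.** Take $\ell=L$, $k=\sqrt N$ and
$$a_i=\frac{L\beta}{(1-r+1/k)(i+k)} .$$
For $j<N$ we have $L(c_j-c_{j+1})=(1-r+1/k)\,a_ja_{j+1}$, while
$$\frac{\langle p_i,p_j-p_{j+1}\rangle}{a_ja_{j+1}}=\begin{cases}1-r+\frac1{j+k},&i=j,\\[2pt] r+\frac{2r}{j-1+k},&i=j-1,\\[2pt]0,&i<j-1.\end{cases}$$
Each value is at most $1-r+1/k$, because $r\le1/2$. For $j=N$, (9) follows from $a_i\le L\beta$.

Finally, $a_N/(2L\beta)\le1/N$ and $1-r+1/k\le(1-r)(1+2/k)$. So the right side of (12) is at least
$$\frac{1+2r}{1-r}\cdot\frac{LR^2}{N^2}\cdot\frac{1-1/N}{(1+2/k)(1+1/k)(1+4/N)} .$$
The last fraction is at least $1-3/k-5/N\ge1-8/\sqrt N$. ∎

### A.7 Lower Bound in Theorem 4.3

Fix $0<\varepsilon<2^{-b}$, and define $m,\lambda,\theta$ from (5) with this $\varepsilon$. Put $\rho=\sqrt\lambda$, $\varphi=(1-\varepsilon)\theta$ and $\ell=L-\mu$. Define two sequences:

| | $k<0$ | $k=0$ | $k=1$ | $2\le k\le\infty$ |
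|---|---|---|---|---|
| $X(k)$ | $0$ | $1$ | $\theta$ | $\theta$ |
| $Y(k)$ | $0$ | $\varepsilon$ | $1-\varphi$ | $m-\varphi$ |

We first work with an infinite orthonormal system. For $t=0,1,\dots,\infty$, let
$$p_t=\sqrt{1-\varepsilon^2}\sum_{j\ge0}\rho^jX(t-j)\,\xi_j+\sum_{j\ge-1}\rho^jY(t-j)\,\zeta_j .$$
For finite $t$, the terms with $j\ge t$ sum to $\rho^t\nu_t$, as Lemma A.2 requires. The differences $\Delta_t=p_t-p_{t+1}$ satisfy
$$\rho^{-t}\Delta_t=\sqrt{1-\varepsilon^2}\,\big((1-\theta)\xi_t-\rho\xi_{t+1}\big)+\rho\zeta_{t-1}-(1-\varepsilon)(1-\theta)\zeta_t-\rho\varepsilon\zeta_{t+1}. \tag{13}$$

Put $S=1+(1-\varepsilon)(1-2\theta)$. From (13),
$$\lambda^{-t}\langle p_i,\Delta_t\rangle=\begin{cases}S,&i=t,\\ \varepsilon,&i=t-1,\\0,&i<t-1.\end{cases}$$
All three values are at most $S$, since $S-\varepsilon=2(1-\varepsilon)(1-\theta)\ge0$. Also,
$$\begin{aligned}\lambda^{-t}\langle p_\infty,\Delta_t\rangle&=(1-\varepsilon^2)\,\theta(m-\theta)+(m-\varphi)(\varepsilon m+\varphi)\\&=\varepsilon m^2+2(1-\varepsilon)\,\theta(m-\theta)\\&=qS+\varepsilon(m^2-q)+2(1-\varepsilon)(\theta^2-q)\\&=qS,\end{aligned}$$
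where the last step is (5). Consequently,
$$\langle p_\infty-qp_i,\,\Delta_t\rangle\ge0\qquad\text{for all }i\le t. \tag{14}$$

Now apply Appendix A.4 with $n=N$ to the list $p_0,\dots,p_{N-1},p_\infty$. Give each listed vector $p$ the offset $\langle p,p_\infty\rangle/(q\ell)$. Condition (9) for $j<N-1$ is (14). For the last difference $p_{N-1}-p_\infty=\sum_{t\ge N-1}\Delta_t$, it follows by summing (14).

Only $p_\infty$ has components with $j\ge N$. We may replace their sum by a multiple of $\xi_N$ with the same norm, which changes no inner product within the list. Lemma A.2 then embeds the list in $\mathbb R^d$. By (10) and (13), each $x_t$ is orthogonal to all consecutive differences of the list from index $t$ onward. So the constructed run is the run on
$$f=\tfrac\mu2\|\cdot\|^2+H_N,$$
which is $\mu$-strongly convex and $L$-smooth.

The minimizer is $x^*=-p_\infty/\mu$. To check this, evaluate the objective defining $H_N(x^*)$ at the last vertex of the simplex. Its partial derivative for a listed vector $p$ is
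$$\langle p,p_\infty\rangle\Big(\frac1{q\ell}-\frac1\mu-\frac1\ell\Big)=0 .$$
That vertex is therefore optimal, and $\nabla f(x^*)=\mu x^*+p_\infty=0$. The construction is homogeneous, so we may scale the list in advance to make $\|x^*\|=R$.

The components of $p_\infty$ along $\xi_j$ for $j\ge N$ and along $\zeta_j$ for $j\ge N-1$ carry exactly the fraction $\lambda^N$ of its squared norm. By (10), $x_N$ is orthogonal to this part. Hence
$$\|x_N-x^*\|^2\ge(1-m)^NR^2 .$$
Letting $\varepsilon\uparrow2^{-b}$ completes the proof. ∎
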